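# Exact Equilibria of Player-Specific Polymatroid Congestion Games from Logarithmically Many Broadcast Forecasts, with Application to Road Pricing

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper presents a variant of average strategy fictitious play called *tagged forecast play* (TFP). A supervisor observes only the total load on each of $M$ resources and broadcasts a forecast. Each player shifts the forecast by a fixed private tag, rounds it, and responds myopically. We consider congestion games with polymatroid action sets and monotone player-specific marginal utilities. They include all single choice games in which utility decreases with congestion, and they need not have a potential. We prove that, if the tags are distinct, the supervisor can bring play to an exact pure strategy Nash equilibrium in $O(M^2\log D)$ stages, where $D$ is the total demand. Players' inertia costs one more logarithmic factor in expectation. For $N\ge M^3$ single choice players, every supervisor in this model needs $\Omega(M\log N/\log M)$ stages. Combined with a recent fixed point algorithm, the construction also computes equilibria in polynomial time when demands are encoded in binary. The results are applied to road pricing, where they give global welfare maximization for additive utilities with convex total congestion cost.

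## I. INTRODUCTION

A congestion game describes players who share resources that lose value as they become crowded. Drivers choosing departure times are a standard example. At a pure strategy Nash equilibrium, no driver gains by changing his or her choice alone. A road manager who wants such a state faces a very large population, does not know anyone's preferences, and observes little more than traffic counts.

Joint strategy fictitious play with inertia [2] was designed for large games of this kind. Xiao et al. [1] simplified it to average strategy fictitious play (ASFP), in which a supervisor broadcasts one running average per resource and each player subtracts his or her own contribution. They proved almost sure convergence for a common linear congestion term, and asked about nonlinear congestion and other forms of broadcast. Their argument relies on an event whose probability is exponentially small in the number $N$ of players. It therefore leaves open the basic question: can a broadcast based on counts coordinate a large heterogeneous population *quickly*?

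Existing results do not settle this question. Concurrent protocols reach exact equilibria very quickly when players are identical [8], [9], and imitation reaches approximate equilibria quickly in symmetric games [10]. For player-specific utilities, the known general constructions move one unit of demand at a time, so their length is polynomial in the total demand [3]–[5].

The contributions of this paper are as follows. First, we prove that $O(M^2\log N)$ forecasts suffice in every single choice game with nonincreasing player-specific utilities (Theorem 4.1). No linearity, potential function, smoothness or genericity is needed, and the bound does not depend on the utility values. The same theorem covers multiple choices and fleets under polymatroid constraints.

The starting point is the self-correction in ASFP. Each player subtracts a private number in $[0,1]$ from the broadcast. We observe that, after rounding, this number may be chosen freely: a forecast that comes true still certifies an equilibrium. If the numbers are distinct and held fixed, the population reacts to the forecast one player at a time. This makes a multidimensional bisection possible.

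Secondly, we show that the bound is optimal in $N$ and within a factor $O(M\log M)$ of optimal overall, for $N\ge M^3$. We also show that ASFP players with one-stage memory and fixed inertia need $\Omega(\sqrt N)$ stages under any broadcast.

Thirdly, using the algorithm of Fan and Kim [15], we obtain an equilibrium algorithm for these games that is polynomial in the logarithm of the demands (Corollary 4.1). To our knowledge, only pseudo-polynomial algorithms were known for the whole class. We also apply the method to road pricing.

The results concern TFP, which changes both the broadcast and the players' predictions in [1]. Players are assumed to respond myopically, although the forecasts issued during the search need not be accurate. General routing networks are not covered.

Section II gives notations and related work, and Section III defines TFP. Section IV contains the convergence analysis and the lower bounds. Section V treats road pricing, and Section VI concludes.

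## II. NOTATIONS AND RELATED WORK

The players are $1,\dots,N$ and the resources are $\mathcal R=\{1,\dots,M\}$. For $A\subseteq\mathcal R$ and $v\in\mathbb R^M$, let $\mathbf 1_A$ be the indicator vector of $A$ and let $v[A]=\sum_{r\in A}v_r$. We write $\mathbf 1_r=\mathbf 1_{\{r\}}$ and $\mathbf 1=\mathbf 1_{\mathcal R}$. Vector inequalities and rounding are coordinatewise. The set $\{r:y_r>q_r\}$ is written $\{y>q\}$, and $\{y\ge q\}$ is defined likewise.

*Definition 2.1:* A nonempty set $X\subset\mathbb Z_{\ge0}^M$ is a *polymatroid base set* with demand $d\ge1$ if $x[\mathcal R]=d$ for all $x\in X$ and the following exchange property holds [20]. If $x,x'\in X$ and $x_a>x'_a$, then there is $b$ with $x_b<x'_b$ such that
$$x-\mathbf 1_a+\mathbf 1_b\in X,\qquad x'+\mathbf 1_a-\mathbf 1_b\in X.$$

Any nonempty set of unit vectors is an example, which we call the *single choice* case. Other examples are the bases of a matroid, and all ways of dividing a fleet of $d$ vehicles among a given set of resources.

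In ASFP [1], the supervisor broadcasts $\bar n(t)=(1-\lambda)\bar n(t-1)+\lambda n(t-1)$, where $n(t)$ is the load vector. Player $i$ keeps the corresponding average $w^i(t)$ of his or her own actions and evaluates resource $r$ at the load
$$\bar n_r(t)-w^i_r(t)+1. \tag{1}$$

With player-specific utilities, pure equilibria were shown to exist by Milchtaich [3] for single choices, by Ackermann, Röglin and Vöcking [4] for matroids, and by Harks, Klimm and Peis [5] for polymatroids. Existence can fail outside these structures [4], [5]. The algorithm in [5] is pseudo-polynomial in the demands. Scaling methods have been developed for affine costs [6], [7].

Paes Leme and Wong [11] compute Walrasian prices from few aggregate demand queries. They minimize a convex function provided by quasilinear utilities, which our games do not have. We use instead the geometry of nonexpansive maps. Following Chen, Li and Yannakakis [12], Haslebacher et al. [13] found approximate fixed points of $\ell_p$-contractions by querying centerpoints. Lemma 4.2 below is a counterpart of their centerpoint theorem for exact fixed points on a grid, without strict contraction.

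Two other ideas are borrowed. The link between order preservation and $\ell_1$-nonexpansiveness goes back to [17] and was used algorithmically in [14]. Our tags resemble the priorities that define cutoffs in matching markets [18].

The next result is used only for the claims on computation time; see also [16].

*Theorem 2.1 (Fan and Kim [15]):* There is a deterministic algorithm with the following property. Given $\epsilon>0$ and an evaluation oracle for an $\ell_1$-nonexpansive map $f:[0,1]^M\to[0,1]^M$, it returns a rational $\zeta$ with $\|f(\zeta)-\zeta\|_1\le\epsilon$. Its numbers of oracle calls and bit operations are polynomial in $M$ and $\log(1/\epsilon)$.

## III. TFP SETUP

Player $i$ chooses $x_i\in X_i\subset\mathbb Z_{\ge0}^M$ and has demand $d_i$. Let $D=\sum_id_i$ and $n=\sum_ix_i$. The utility of player $i$ is
$$U_i(x)=\sum_{r}\sum_{j=1}^{x_{ir}}V_{ir}(j,\;n_r-x_{ir}+j). \tag{2}$$
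Here $V_{ir}(j,k)$ is the marginal utility of the player's $j$th unit on resource $r$, when that unit brings the load to $k$. A profile is a (pure strategy) Nash equilibrium if no player can increase (2) alone.

*Assumption 1:* Each $X_i$ is a polymatroid base set. Each $V_{ir}(j,k)$, defined for $1\le j\le d_i$ and $j\le k\le D$, is nonincreasing in both arguments.

This is the regularity condition of [5]. In the single choice case, $D=N$ and the condition only says that each player's utility on each resource is nonincreasing in its load. It also covers a fleet earning $g(n_r)$ per vehicle, with $g$ concave and nonincreasing, since then
$$V_{ir}(j,k)=g(k)+(j-1)\big(g(k)-g(k-1)\big).$$
For $0\le k<j$ we put $V_{ir}(j,k)=V_{ir}(j,j)$. This preserves both monotonicity properties.

*Assumption 2:* Player $i$ holds tags $h_{i1}<\dots<h_{id_i}$ in $\{1,\dots,L-1\}$, and all $D$ tags are distinct.

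Consecutive numbering gives $L=D+1$, which is the value used in our asymptotic bounds. Alternatively, each player may draw a block of $d_i$ consecutive tags uniformly at random. By a union bound, the blocks are disjoint with probability at least $1-ND/(L-D)$. The supervisor does not need to know the tags.

Let $K=DL$ and $G=\{0,\dots,K\}^M$. The initial profile is arbitrary. At stage $t\ge1$, the supervisor selects $q=q(t)\in G$ from the past loads and broadcasts the forecast $q/L$. Player $i$ forms the predicted loads and the predicted utility
$$k_{ijr}(q)=\Big\lfloor\frac{q_r+h_{ij}}{L}\Big\rfloor,\qquad
\bar U_i(x_i,q)=\sum_r\sum_{j=1}^{x_{ir}}V_{ir}\big(j,k_{ijr}(q)\big). \tag{3}$$
Let $\mathrm{BR}_i(q)$ be the lexicographically largest maximizer of $\bar U_i(\cdot,q)$ over $X_i$.

*Assumption 3:* There is $\delta\in(0,1]$ such that, conditionally on the past, each player adopts $\mathrm{BR}_i(q(t))$ at stage $t$ with probability at least $\delta$. Otherwise the player repeats $x_i(t-1)$.

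The switching decisions may be correlated. The case $\delta=1$ means that there is no inertia.

*Remark 3.1:* For a single choice player, the predicted load in (3) is (1) rounded down, with $\bar n=q/L$ and with $w^i_r$ frozen at $1-h_{i1}/L$.

## IV. CONVERGENCE ANALYSIS OF TFP

We first show that some forecast comes true and that any such forecast yields an equilibrium. We then find one quickly, and finally account for inertia.

### A. Existence of Clearing Forecasts

Define the *excess load*
$$e(q)=\sum_i\mathrm{BR}_i(q)-\lfloor q/L\rfloor. \tag{4}$$
We call $q$ *clearing* if $e(q)=0$.

*Proposition 4.1:* Under Assumptions 1 and 2, if $q$ is clearing, then the profile $x_i=\mathrm{BR}_i(q)$ is a Nash equilibrium.

*Proof:* Since $n=\lfloor q/L\rfloor$, every $k_{ijr}(q)$ belongs to $\{n_r,n_r+1\}$. Consider a deviation of player $i$.

A unit added to $r$ has index $j>x_{ir}$. In (2) it is evaluated at load $n_r-x_{ir}+j\ge n_r+1$, so its true marginal utility is at most the predicted one. A unit removed from $r$ has index $j\le x_{ir}$. It is evaluated at a load of at most $n_r$, so its true marginal utility is at least the predicted one.

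The true gain from the deviation is thus at most the predicted gain, which is nonpositive. □

*Proposition 4.2:* Under Assumptions 1 and 2, the map $e:G\to\mathbb Z^M$ has the following properties.

- **(E1)** $e_r(q)\ge0$ if $q_r=0$, and $e_r(q)\le0$ if $q_r=K$.
- **(E2)** If $q_r<K$, then $e(q+\mathbf 1_r)-e(q)$ equals $-\mathbf 1_r$ or $\mathbf 1_s-\mathbf 1_r$ for some $s\in\mathcal R$, possibly $s=r$.

*Proof:* Property (E1) holds because all loads lie between $0$ and $D$.

When $q_r$ increases by one, $\lfloor(q_r+h)/L\rfloor$ changes for exactly one $h\in\{0,\dots,L-1\}$. If $h=0$, only the last term of (4) changes, and the difference is $-\mathbf 1_r$. If $h\neq0$ is not a tag, nothing changes. Otherwise $h$ belongs to one player $i$, and only one of that player's predicted marginal utilities can change. We treat this case by an exchange argument in the spirit of [5].

Put $v_a(j)=V_{ia}(j,k_{ija}(q))+\epsilon^a$, and define $v'_a(j)$ in the same way at $q+\mathbf 1_r$. Both are nonincreasing in $j$, because the tags increase with $j$. Moreover $v'\le v$, and they differ in at most one entry, which belongs to resource $r$. For small $\epsilon>0$, the actions $x=\mathrm{BR}_i(q)$ and $x'=\mathrm{BR}_i(q+\mathbf 1_r)$ are the unique maximizers for the marginal values $v$ and $v'$, respectively.

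Suppose that $x_a>x'_a$, and take $b$ from Definition 2.1. For every $j$ with $x'_a<j\le x_a$,
$$v_a(j)\ge v_a(x_a)>v_b(x_b+1)\ge v'_b(x'_b)>v'_a(x'_a+1)\ge v'_a(j).$$
The two strict inequalities express the unique optimality of $x$ and $x'$. Since only one entry has changed, $a=r$ and $x_r-x'_r=1$. The demand is fixed, so either $x'=x$ or $x'=x-\mathbf 1_r+\mathbf 1_s$. □

From here to the end of Subsection B, we use only (E1) and (E2). Let $F(q)=q+e(q)$. By (E2), the difference $F(q+\mathbf 1_r)-F(q)$ is zero or a unit vector. Hence $F$ is order preserving, and
$$\|F(q)-F(q')\|_1\le\|q-q'\|_1. \tag{5}$$
By (E1), $F(0)\ge0$ and $F(K\mathbf 1)\le K\mathbf 1$, so $F$ maps $G$ into itself. Its iterates from $0$ increase to a clearing point $y^*$. Induction along these iterates gives
$$F(q)\le q\ \Longrightarrow\ y^*\le q. \tag{6}$$
This recovers the existence of an equilibrium, but bounds the number of iterations only by $MK$.

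### B. Search for a Clearing Forecast

A *probe* at $q$ returns $e(q)$. The following definition describes what the answer reveals about $y^*$.

*Definition 4.1:* A point $y\in G$ is *consistent* with $(q,v)\in G\times\mathbb Z^M$ if both conditions below hold.

- **(C1)** $v[A]\ge0$ and $v[\mathcal R\setminus A]\le0$ whenever $\{y>q\}\subseteq A\subseteq\{y\ge q\}$.
- **(C2)** $v[\{y>q\}]>0$ if $\{y>q\}$ is nonempty.

The strict inequality in (C2) takes the place of a contraction factor. It is analogous to the existence of overdemanded sets below minimal equilibrium prices [19].

*Lemma 4.1:* For every $q\in G$, the point $y^*$ is consistent with $(q,e(q))$.

*Proof:* By (E2), for any set $A$,
$$e(q)[A]\text{ is nonincreasing in }q_r\text{ for }r\in A,\text{ and nondecreasing in }q_r\text{ for }r\notin A. \tag{7}$$
For $A$ as in (C1), we have $q\le y^*$ on $A$ and $q\ge y^*$ outside $A$. Since $e(y^*)=0$, applying (7) to $A$ and to its complement proves (C1).

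Now suppose that $P=\{y^*>q\}$ is nonempty and that $e(q)[P]\le0$. For $r\in P$, the point $y^*-\mathbf 1_r$ is at least $q$ on $P$ and at most $q$ outside $P$. Thus $e(y^*-\mathbf 1_r)[P]\le0$ by (7).

By (E2), the vector $e(y^*-\mathbf 1_r)$ is $\mathbf 1_r$ or $\mathbf 1_r-\mathbf 1_s$. The last inequality forces the second form with $s\in P$. Hence there is a map $\sigma:P\to P$ such that
$$F(y^*-\mathbf 1_r)=y^*-\mathbf 1_{\sigma(r)},\qquad r\in P.$$
Let $Z$ be a cycle of $\sigma$, so that $Z\ne\emptyset$ and $\sigma(Z)=Z$. Since $F$ is order preserving, $F(y^*-\mathbf 1_Z)\le y^*-\mathbf 1_{\sigma(r)}$ for every $r\in Z$. It follows that $F(y^*-\mathbf 1_Z)\le y^*-\mathbf 1_Z$, which contradicts (6). □

For a map $v:G\to\mathbb R^M$, define its interpolation on $[0,K]^M$ by
$$\bar v(\zeta)=\int_0^1v(\lfloor\zeta+\theta\mathbf 1\rfloor)\,d\theta. \tag{8}$$
This is the continuous piecewise affine interpolation on the standard Freudenthal triangulation. The value $\bar v(\zeta)$ is a convex combination, with positive weights, of the values of $v$ on
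$$S(\zeta)=\{\lfloor\zeta+\theta\mathbf 1\rfloor:0\le\theta<1\}.$$
The points of $S(\zeta)$ are vertices of every simplex containing $\zeta$. They lie between $\lfloor\zeta\rfloor$ and $\lceil\zeta\rceil$, and they include $\lfloor\zeta\rfloor$.

Call $v\in\mathbb Z^M$ *admissible at $q$* if $v\ne0$ and $v$ satisfies the sign conditions in (E1) at $q$.

*Lemma 4.2:* For every nonempty $C\subseteq G$ there is $q\in G$ such that, for every $v$ admissible at $q$, at least $|C|/(M+1)$ points of $C$ are inconsistent with $(q,v)$.

*Proof:* Suppose not. For each $q$, choose an admissible $v(q)$ for which fewer than $|C|/(M+1)$ points of $C$ are inconsistent.

For $\epsilon>0$, the $r$th coordinate of $\bar v(\zeta)-\epsilon\zeta$ is nonnegative on the face $\zeta_r=0$ and nonpositive on the face $\zeta_r=K$. The Poincaré–Miranda theorem gives a point $\zeta^\epsilon$ with
$$\bar v(\zeta^\epsilon)=\epsilon\zeta^\epsilon.$$
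Take a sequence $\epsilon\to0$ along which the points $\zeta^\epsilon$ lie in one simplex and converge to some $\zeta$. Then $\bar v(\zeta)=0$. The simplex has $M+1$ vertices, so some $y\in C$ is consistent with $(q,v(q))$ at all of its vertices $q$.

We first show that $\zeta\le y$. Fix $\epsilon$ in the sequence and let $B=\{\zeta^\epsilon>y\}$. Since $y$ is integral, every $q\in S(\zeta^\epsilon)$ satisfies $q\ge y$ on $B$ and $q\le y$ outside $B$. Condition (C1) with $A=\mathcal R\setminus B$ gives $v(q)[B]\le0$. Averaging yields $\epsilon\zeta^\epsilon[B]\le0$. But $\zeta^\epsilon_r>y_r\ge0$ on $B$, so $B$ is empty. Thus $\zeta^\epsilon\le y$, and $\zeta\le y$ in the limit.

Next we show that $y\le\lfloor\zeta\rfloor$. Let $P=\{y>\lfloor\zeta\rfloor\}$. Every $q\in S(\zeta)$ satisfies $\{y>q\}\subseteq P\subseteq\{y\ge q\}$, so $v(q)[P]\ge0$ by (C1). If $P$ were nonempty, (C2) would make this inequality strict at $q=\lfloor\zeta\rfloor$. Averaging would then give $\bar v(\zeta)[P]>0$, which is false.

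Therefore $y\le\lfloor\zeta\rfloor\le\zeta\le y$. Hence $v(y)=\bar v(\zeta)=0$, contrary to admissibility. □

*Proposition 4.3:* Let $e$ satisfy (E1) and (E2).

1. A deterministic procedure probes a clearing point within $\lceil M(M+1)\ln(K+1)\rceil$ probes.
2. Another deterministic procedure does so with a number of probes and a computation time that are polynomial in $M$ and $\log(K+1)$.

*Proof:* 1) Start with $C=G$ and probe the point $q$ given by Lemma 4.2. If $e(q)\ne0$, delete from $C$ all points inconsistent with $(q,e(q))$, and repeat. By Lemma 4.1, $y^*$ is never deleted. After $k\ge1$ nonzero answers,
$$1\le|C|\le(K+1)^M\Big(1-\frac1{M+1}\Big)^k<(K+1)^M\exp\Big(-\frac{k}{M+1}\Big).$$
Hence $k<M(M+1)\ln(K+1)$, which gives the bound.

2) Let $\bar F$ be the interpolation (8) of $F$. It maps $[0,K]^M$ into itself. It is $\ell_1$-nonexpansive by (5) and the identity
$$\int_0^1\big|\lfloor\alpha+\theta\rfloor-\lfloor\beta+\theta\rfloor\big|\,d\theta=|\alpha-\beta|.$$
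At a rational point it can be evaluated exactly with at most $M+1$ probes.

Put $\eta_j=(4M)^{j-M-2}$ for $0\le j\le M+1$. After rescaling the cube, Theorem 2.1 yields $\zeta$ with $\|\bar F(\zeta)-\zeta\|_1\le\eta_0$ in polynomial time. It remains to round $\zeta$.

Consider the $M$ distances from the coordinates of $\zeta$ to the integers. One of the $M+1$ intervals $(\eta_j,\eta_{j+1}]$ contains none of them. For this $j$, move each coordinate at distance at most $\eta_j$ to its nearest integer, and call the result $\zeta'$. Then
$$\|\bar F(\zeta')-\zeta'\|_1\le\eta_0+2M\eta_j<\eta_{j+1}<1.$$
Each coordinate of $\zeta'$ is either an integer or farther than $\eta_{j+1}$ from the integers.

Let $a=\lfloor\zeta'\rfloor$ and $b=\lceil\zeta'\rceil$. Order preservation gives $F(a)\le\bar F(\zeta')\le F(b)$. Hence $F_r(a)<a_r+1$ and $F_r(b)>b_r-1$ for all $r$, that is, $F(a)\le a$ and $F(b)\ge b$. In the identity
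$$F(b)-F(a)=(b-a)+(F(b)-b)+(a-F(a)),$$
all three terms on the right are nonnegative. By (5), the last two vanish. Thus $a$ is clearing, and the procedure probes it last. □

The first procedure selects its probes by exhaustive search, which takes time exponential in $M$. The second is efficient but may use more probes.

### C. Convergence of Players' Learning Process

Let $\tau$ be the first stage from which the action profile is constant and is a Nash equilibrium. The main result of this paper is the following.

***Theorem 4.1:*** Consider a congestion game with utilities (2), played by TFP under Assumptions 1, 2 and 3. Let
$$T=\lceil M(M+1)\ln(DL+1)\rceil.$$
There is a deterministic supervisor, knowing only $M,N,D,L,\delta$ and observing only the loads, for which the following hold from every initial profile.

1. If $\delta=1$, then $\tau\le T$.
2. For every $\delta\in(0,1]$, the time $\tau$ is finite almost surely, and
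$$\mathbb E\tau\le2T\Big\lceil\frac{\ln(2NT)}{\delta}\Big\rceil+\frac1\delta. \tag{9}$$

Both statements also hold, with $T$ replaced by a polynomial in $M$ and $\log(DL)$, for a supervisor that computes each forecast in time polynomial in $M$ and $\log(DL)$.

*Proof:* Take either procedure of Proposition 4.3, and let $T$ be its bound on the number of probes. If $\delta=1$, one stage implements one probe. The supervisor keeps the first clearing forecast forever, and Proposition 4.1 proves 1).

For 2), put $H=\lceil\delta^{-1}\ln(2NT)\rceil$. To probe $q$, the supervisor broadcasts $q/L$ repeatedly. The probe ends at the first stage, from its $H$th onward, at which $n\ne\lfloor q/L\rfloor$. The vector $n-\lfloor q/L\rfloor$ is then passed to the procedure as the answer. If no such stage occurs, the forecast is kept forever.

A run of the procedure is abandoned if it completes $T$ probes, halts, cannot continue, or exceeds its computation bound. A new run then starts from the beginning.

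A player who has adopted $\mathrm{BR}_i(q)$ keeps it for the rest of the probe. Call a probe *accurate* if all players have adopted their responses by its $H$th stage. Conditionally on the past, a probe is inaccurate with probability at most
$$N(1-\delta)^H\le\frac1{2T}.$$
An accurate probe either returns the true nonzero value $e(q)$, or has $e(q)=0$ and never ends. A run in which all probes are accurate is therefore never abandoned. Each run is thus abandoned with conditional probability at most $1/2$, and the expected total number of probes is at most $2T$.

In particular, almost surely some probe never ends. During that probe all players eventually adopt their responses, almost surely. Since the probe still does not end, $e(q)=0$. From then on, play is constant at a Nash equilibrium by Proposition 4.1.

To bound $\tau$, charge each probe for its stages until it ends. Charge the final probe until the first stage, from its $H$th onward, at which all players have responded. For $j\ge H$, a charge exceeds $j$ only if the probe lasts $j$ stages and some player has not yet responded. This has conditional probability at most $N(1-\delta)^j$. The conditional expected charge of a probe is therefore at most
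$$H+\sum_{j\ge H}N(1-\delta)^j\le H+\frac1{2T\delta}.$$
Since $\tau$ is at most the sum of the charges, (9) follows. □

For $L=D+1$, the bounds are $O(M^2\log D)$ and $O(\delta^{-1}M^2\log D\,\log(MD))$. The final forecast is accurate, in the sense that its integer part is the realized load.

*Corollary 4.1:* Suppose that Assumption 1 holds. Let the demands be given in binary, the sets $X_i$ by their rank oracles, and the marginal utilities by oracles returning rationals of at most $\beta$ bits. Then a Nash equilibrium can be computed in time polynomial in $N$, $M$, $\log D$ and $\beta$.

*Proof:* Assign consecutive tags and simulate the second procedure of Proposition 4.3. Each $\mathrm{BR}_i(q)$ maximizes a separable concave function over a polymatroid base set, which can be done in polynomial time [20], [21].

Optimality in this problem is characterized by single exchanges, and hence by comparisons between two marginal values [20]. Ties can therefore be broken by the perturbation in the proof of Proposition 4.2 with $\epsilon=2^{-2\beta-1}$. Proposition 4.1 completes the proof. □

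### D. Lower Bounds

*Proposition 4.4:* Let $N\ge M\ge2$, $m=\lfloor N/M\rfloor$ and $t\ge1$. For every supervisor, possibly randomized, there is a single choice game satisfying Assumption 1 and an initial profile with the following property. TFP without inertia visits a Nash equilibrium within $t$ stages with probability at most
$$M^t(t/m)^{M-1}.$$
In particular, for $N\ge M^3$, success with probability $1/2$ in all such games requires $\Omega(M\log N/\log M)$ stages.

*Proof:* Draw $\theta$ uniformly from $\{1,\dots,m\}^{M-1}$. All players have the same utilities and start on resource $M$, which always gives utility $0$. Resource $r<M$ gives $M-r$ at loads up to $\theta_r$, and $-1$ at larger loads. Since $\sum_r\theta_r<N$, every equilibrium has $n_r=\theta_r$ for $r<M$, and $n_M>0$.

Fix the supervisor's random choices, and write $s=\lfloor q/L\rfloor$ at each stage. A player selects the first $r<M$ whose predicted load is at most $\theta_r$, or selects $M$ if there is none. At an equilibrium, some player accepts $r$ and some player rejects it. Predicted loads lie in $\{s_r,s_r+1\}$, so this requires $s_r=\theta_r$ for every $r<M$.

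Suppose that $\theta$ is solved within $t$ stages. Record the following data:

- for each stage, the least $r<M$ with $\theta_r>s_r$, or $M$ if there is none;
- for each $r<M$, the first stage at which $s_r=\theta_r$.

These data determine the first $t$ stages by induction. Indeed, the past determines $q$, and the second record then determines which $r$ currently have $s_r=\theta_r$. Together with the first record, this determines every player's choice. The data consequently determine $\theta$. Thus at most $M^tt^{M-1}$ values of $\theta$ are solved, and averaging proves the bound.

Success with probability $1/2$ requires $t\ge\sqrt m$ or $t\ln M\ge\frac{M-1}2\ln m-\ln2$. For $N\ge M^3$ and $t\ge1$, either case gives the last claim. □

The next result shows that a better broadcast alone may not suffice.

*Proposition 4.5:* Let $N$ be even, and consider a single choice game with two resources and utility $-n_r$ on resource $r$. Suppose that players use the ASFP prediction (1) with $\lambda=1$, and that dissatisfied players switch independently with a fixed probability $\xi\in(0,1)$. Whatever is broadcast in place of $\bar n$, the expected time to reach an equilibrium from any other profile is $\Omega(\sqrt N)$.

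*Proof:* The equilibria are exactly the equal splits. At any other profile, all players on the fuller resource make the same prediction, because $w^i$ is their previous action. If they are satisfied, the load of that resource cannot fall. Otherwise the number leaving it is binomial with more than $N/2$ trials, and is independent of the number arriving. Every value of this binomial variable has probability $O(N^{-1/2})$. Each stage therefore produces an equal split with conditional probability $O(N^{-1/2})$. □

## V. APPLICATION OF TFP TO ROAD PRICING

As in [1], each of $N$ drivers selects one of $M$ departure intervals every day.

### A. Trip Timing without Road Price

Let driver $i$ receive
$$\alpha_i|r-\hat T_i|+\gamma_i\,g_r(n_r)$$
in interval $r$. Here $\hat T_i$ is the preferred departure time, $\gamma_i\ge0$ is a personal value of speed, and $g_r$ is any nonincreasing relation between load and speed. The model of [1] has $\gamma_i=1$ and a common linear $g_r$.

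Assumption 1 holds, so Theorem 4.1 applies without any knowledge of the drivers' parameters or of $g_r$. For $M=8$ and no inertia, the worst-case bound $T$ is $764$ for 200 drivers and $1990$ for one million drivers.

### B. Trip Timing under Dynamic Road Pricing

The toll in [1] makes welfare a potential function, so play may stop at a local maximum. We now reach the global maximum to any prescribed accuracy.

Let the utility before tolls be $V_{1i}(r)+V_{2r}(n_r)$, measured in money. The manager knows $V_{2r}$ but not $V_{1i}$. Writing $r_i$ for the choice of driver $i$, welfare is
$$W=\sum_iV_{1i}(r_i)-\sum_r\sum_{k=1}^{n_r}\mu_r(k),\qquad
\mu_r(k)=(k-1)V_{2r}(k-1)-kV_{2r}(k).$$
Assume that $\mu_r$ is nondecreasing and that $|\mu_r(k)|\le B$ for $1\le k\le N$. The linear model of [1] has nondecreasing $\mu_r$.

Given $\epsilon>0$, put $\eta=\epsilon/(2N)$, $L=2N+1$ and $K=L(\lfloor2B/\eta\rfloor+1)$. For $q\in\{0,\dots,K\}^M$, define
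$$\pi_r^h(q)=-B+\eta\Big\lfloor\frac{q_r+h}{L}\Big\rfloor,\qquad 0\le h\le2N.$$
Driver $i$ pays the toll
$$\pi^i_r(q)+V_{2r}(n_r) \tag{10}$$
for using interval $r$. Tolls within one interval differ by at most $\eta$, and a common constant may be added to make all tolls nonnegative. The net utility is $V_{1i}(r)-\pi_r^i(q)$. Drivers maximize it, with ties broken in a fixed order and with inertia as in Assumption 3.

*Theorem 5.1:* Under these conditions, a manager who observes only the loads can choose $q(t)$ so that play settles almost surely at a profile with $W\ge\max W-\epsilon$. The expected settling time satisfies (9) with
$$T=\lceil M(M+1)\ln(K+1)\rceil=O\big(M^2\log(2N(1+B/\epsilon))\big).$$
If all utilities are integers and $\epsilon<1$, the profile is exactly optimal.

*Proof:* Replace $\lfloor q/L\rfloor$ in (4) by the target load
$$s_r(q)=\#\{1\le k\le N:\ \mu_r(k)<\pi_r^{N+k}(q)\}.$$
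It equals $0$ at $q_r=0$ and $N$ at $q_r=K$, so (E1) holds. Increasing $q_r$ by one raises at most one of $\pi_r^1,\dots,\pi_r^{2N}$. Either one driver leaves $r$, or $s_r$ increases by one, or nothing changes. Hence (E2) holds. The proof of Theorem 4.1 now shows that play settles, within the stated time, at the responses to some $q$ with $n=s(q)$.

Write $\pi_r=\pi_r^0(q)$, so that every $\pi_r^h(q)$ lies in $[\pi_r,\pi_r+\eta]$. Since $\mu_r$ is nondecreasing, we have $\mu_r(k)<\pi_r+\eta$ for $k\le n_r$, and $\mu_r(k)\ge\pi_r$ for $k>n_r$. For any other profile, with choices $r'_i$ and loads $n'$, it follows that
$$\sum_r\Big(\sum_{k\le n'_r}\mu_r(k)-\sum_{k\le n_r}\mu_r(k)\Big)\ge\sum_r\pi_r(n'_r-n_r)-N\eta.$$
The optimality of the drivers' choices gives
$$\sum_i\big(V_{1i}(r'_i)-V_{1i}(r_i)\big)\le\sum_r\pi_r(n'_r-n_r)+N\eta.$$
Subtracting shows that the other profile improves welfare by at most $2N\eta=\epsilon$. With integer utilities, welfare is an integer, which proves the last claim. □

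*Remark 5.1:* In this quasilinear setting, equilibrium prices can also be found by the convex methods of [11]. Common prices do not determine how indifferent drivers divide among intervals. The tags in (10) make that division, so play reaches the allocation itself.

## VI. CONCLUSIONS

Holding the private correction of ASFP fixed, at distinct values for different players, makes the population respond to a rounded forecast one unit at a time. As a result, $O(M^2\log D)$ forecasts based on counts suffice to reach an exact equilibrium in every player-specific polymatroid congestion game with monotone marginal utilities. The logarithmic dependence on the population is optimal in this model. The construction also yields polynomial-time equilibrium computation and, for additive utilities with convex total congestion cost, tolls that reach the global welfare maximum to any prescribed accuracy.

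Open questions include closing the gap in $M$, removing the extra logarithm caused by inertia, and steering unmodified ASFP players with $\lambda<1$.
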